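# Cascade-SVD: Depth-Independent Relative Error for Tree-Structured SVD in Two Sweeps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-SVD computes a rank-$d$ factorization of an $m\times n$ matrix by merging summaries of $md$ numbers along a tree. It reads the matrix a second time to restore the right factor. Its proved approximation ratio grows exponentially with the depth of the tree.

We show that the second reading can also be used to remove almost all of the excess error. Our randomized algorithm, Cascade-SVD, has squared Frobenius error at most $1+\epsilon$ times the optimum on every tree, with probability $9/10$. It uses either two sweeps with $O(md+d^2\epsilon^{-2}\log(1/\epsilon))$ numbers per message, or three sweeps with $O(md+d^2\epsilon^{-2})$ numbers. These bounds assume exact arithmetic and free shared randomness. The best earlier additive term known to us is of order $d^2\epsilon^{-3}$.

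We also prove that any constant number of sweeps requires messages of $\Omega(md+\min\{m,d/\epsilon\}^2)$ bits. This holds when $m\ge 2d$ and a sufficiently large constant number of leaves hold at least $\min\{m,d/\epsilon\}$ columns each. The lower bound applies to multi-pass column streams as well.

## 1 INTRODUCTION

A subset embedding assigns a $d$-dimensional vector to each of $m$ chosen nodes in a graph with $n$ nodes. Tree-SVD [1] obtains these vectors from an $m\times n$ proximity matrix $M$. It splits the columns into blocks, factorizes each block, and merges the rank-$d$ results along a tree with $q$ levels. If the leaf factorizations are $(1+\epsilon)$-accurate, its main theorem [1, Theorem 3.1] bounds the error by

$$\big((2+\epsilon)(1+\sqrt2)^{q-1}-1\big)\,\|M-(M)_d\|_F,$$

where $(M)_d$ is a best rank-$d$ approximation. The factor exceeds 10 already for $q=3$.

Two approaches are known to give a ratio close to one. Frequent Directions [4] enlarges each summary by a factor of order $1/\epsilon$, and a single sweep does require $\Omega(md/\epsilon)$ bits [5]. Distributed PCA protocols [6, 7] revisit the data. They keep the leading term $md$ and pay an additive term polynomial in $d/\epsilon$. We ask how small this term can be. Table 1 compares the bounds.

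**Table 1: Guarantees for rank $d$. The first two methods read $M$ once more to obtain a right factor.**

| Method | Sweeps | Numbers per message | Squared error ratio |
|---|---|---|---|
| Tree-SVD [1] | 1 | $md$ | $((2+\epsilon)(1+\sqrt2)^{q-1}-1)^2$ |
| Frequent Directions [4] | 1 | $O(md/\epsilon)$ | $1+\epsilon$ |
| Two-sided sketching [6] | 2 | $O(md+d^2/\epsilon^4)$ | $1+\epsilon$ |
| Huang et al. [7], $O(1)$ servers | $O(1)$ | $O(md)+\tilde O(d^2/\epsilon^3)$ | $1+\epsilon$ |
| **Cascade-SVD** | 2 | $O(md+d^2\epsilon^{-2}\log(1/\epsilon))$ | $1+\epsilon$ |
| **Cascade-SVD** | 3 | $O(md+d^2/\epsilon^2)$ | $1+\epsilon$ |

A cubic term arises if one projects to $d/\epsilon^2$ rows and then keeps $d/\epsilon$ directions. We instead use a sequence of projections, keeping more directions as the number of rows falls. The root then undoes the distortion that each projection caused on the directions kept before it.

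Our contributions are the following.

- **Depth-independent error with smaller messages (Theorem 3.1).** At $m=d/\epsilon^2$, the three-sweep bound improves on every earlier $(1+\epsilon)$ bound in Table 1 by a factor $\Omega(1/\epsilon)$. With $O(md)$ numbers per message, as in Tree-SVD, the squared ratio is $1+O(\sqrt{(d/m)\log(2m/d)})$ in two sweeps and $1+O(\sqrt{d/m})$ in three.
- **A lower bound for arbitrary protocols (Theorem 3.3).** For $m\ge2d$ and trees with enough wide leaves, the quadratic term is unavoidable in any constant number of sweeps. This also gives a multi-pass counterpart of the one-pass streaming bound in [5].

As in the comparison between [4] and [5], upper bounds count real numbers and lower bounds count bits. We do not analyze rounding. Unlike Tree-SVD, our algorithm needs its final sweep even if only the left factor is wanted.

## 2 PRELIMINARIES

### 2.1 Background

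**Problem definition.** Let $1\le d<\min\{m,n\}$. The columns of $M\in\mathbb R^{m\times n}$ are partitioned among the leaves of a rooted tree, and leaf $v$ holds the block $M[v]$.

*Definition 2.1 (Sweep).* In a sweep, the root first broadcasts a message. Every other node then sends one message to its parent, from the leaves upward. All nodes share random variables, which are not charged to the messages.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $A^+$ for the pseudoinverse. The symbol $\lesssim$ hides an absolute constant. Put $\tau(A)=\|A-(A)_d\|_F^2$ and $\tau=\tau(M)$.

Let $K=M^\top M$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Set $\mu=\lambda_{d+1}$ and $T_t=(K+tI)^{1/2}$. Fix an orthogonal projector $\Pi^*$ onto $d$ leading eigenvectors of $K$.

**Probabilistic tools.** We use four published results.

- **(G1)** If $\Gamma$ has independent standard normal entries, then $\mathbb E\|A\Gamma B\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$ [13, Proposition 10.1].
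- **(G2)** Let $\Omega$ have $h$ rows and independent $N(0,1/h)$ entries. If $\|B\|\le1$ and $\|B\|_F^2\le k$, then $\mathbb E\|B^\top(\Omega^\top\Omega-I)B\|\lesssim\sqrt{k/h}+k/h$ [14].
- **(G3)** An $a$-Lipschitz function $F$ of a standard normal vector satisfies $\mathbb Ee^{r(F-\mathbb EF)}\le e^{r^2a^2/2}$ for all real $r$ [15, Theorem 5.5].
- **(G4)** A density proportional to $e^{-V}$ with $\nabla^2V\succeq aI$, $a>0$, has covariance at most $a^{-1}I$ [16].

### 2.2 Main Competitors

**Frequent Directions (FD).** Rank-$r$ FD [4] runs on a tree as follows. A leaf starts from the left Gram matrix of its block, and an internal node starts from the sum of its children's outputs. The node subtracts the $(r+1)$-st eigenvalue from every eigenvalue and sets negative results to zero. If the dimension is at most $r$, it subtracts nothing. The output is sent as a factor with $r$ columns.

If $H$ is the root's output for a matrix $A$ and $r\ge2d$, then $R=AA^\top-H$ satisfies

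$$R\succeq0,\qquad \|R\|\le\frac{\tau(A)}{r+1-d},\qquad \operatorname{tr}R\le2\tau(A).\tag{1}$$

Indeed, each node discards a positive semidefinite matrix whose trace is at least $r+1$ times its norm. Summing gives $(r+1)\|R\|\le\operatorname{tr}R$. Splitting the trace along the leading $d$ eigenvectors of $AA^\top$ gives $\operatorname{tr}R\le d\|R\|+\tau(A)$, and (1) follows.

**Distributed PCA.** Boutsidis, Woodruff and Zhong [6] sketch both sides of $M$ to dimension $O(d/\epsilon^2)$. They solve the small problem and multiply by $M$ in a second round. Huang et al. [7] combine this protocol with a covariance sketch. For a constant number of servers, their additive term is $\tilde O((d/\epsilon)\min\{m,d/\epsilon^2\})$. These are the closest earlier results. We keep the two-round outline of [6] and replace its first round.

## 3 OUR SOLUTION: CASCADE-SVD

Suppose the root knows a subspace that contains most of the data. When a random projection is applied, the root can choose a quadratic form in the smaller space that preserves all lengths on this subspace exactly. Every remaining error term then involves the FD residual. As the residual shrinks, we can afford projections with fewer rows.

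The correction uses the pseudoinverse of a sketched basis, as in [9]. Treating a dominant subspace exactly and sketching the remainder is familiar from Hutch++ [10], and balancing cost over scales is familiar from multilevel Monte Carlo [11]. The new steps are the repeated correction of the quadratic form and its error analysis.

### 3.1 Cascade-SVD on Arbitrary Trees

For $0<\epsilon\le1/2$, put $L=\lceil\log_2(1/\epsilon)\rceil$ and $\ell=2^Ld\le2d/\epsilon$. Let $m_0=m$; the dimensions $m_1,\dots,m_L$ are chosen below. Let $\Omega_j\in\mathbb R^{m_j\times m_{j-1}}$ be independent shared matrices with independent $N(0,1/m_j)$ entries. Define

$$M_0=M,\qquad M_{j+1}=\Omega_{j+1}M_j .$$

Each leaf can compute its own columns of every $M_j$.

**Algorithm 1: Cascade-SVD**

1. *First sweep.* For each $0\le j<L$, compute the FD output $H_j$ of $M_j$ with rank $2^{j+1}d$. Compute $M_LM_L^\top$ by summation.
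2. *Correction at the root.* Set $\Phi_0=I$, and let $Q_0$ be an orthonormal basis of $\operatorname{range}H_0$. For $j=0,\dots,L-1$, set
$$D_j=\Omega_{j+1}Q_j,\qquad \Phi_{j+1}=(D_j^+)^\top Q_j^\top\Phi_jQ_jD_j^++I-D_jD_j^+ .$$
If $j+1<L$, let $Q_{j+1}$ be an orthonormal basis of $\operatorname{range}D_j+\operatorname{range}H_{j+1}$.
3. Let $U'$ hold $d$ leading eigenvectors of $\Phi_L^{1/2}M_LM_L^\top\Phi_L^{1/2}$. Set $X=\Omega_1^\top\cdots\Omega_L^\top\Phi_L^{1/2}U'\in\mathbb R^{m\times d}$.
4. *Second sweep.* Broadcast $X$. Sum the matrices $M[v]M[v]^\top X$ to obtain $Y=MM^\top X$.
5. Compute the thin SVD $Y((X^\top Y)^+)^{1/2}=U\Sigma O^\top$. Return $U$, $\Sigma$ and the embedding $U\sqrt\Sigma$.

**Theorem 3.1.** *For every $M$, every tree and every $0<\epsilon\le1/2$, Algorithm 1 can be run in exact arithmetic with shared randomness, using either*

*(a) two sweeps and $O(md+d^2\epsilon^{-2}\log(1/\epsilon))$ numbers per message, or*

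*(b) three sweeps and $O(md+d^2\epsilon^{-2})$ numbers per message.*

*In both cases, with probability at least $9/10$ there is an orthogonal matrix $W$ such that $[U\Sigma\mid0]=MW+\Psi$ and*

$$\|M-UU^\top M\|_F^2\le\|\Psi\|_F^2\le(1+\epsilon)\|M-(M)_d\|_F^2 .$$

The matrix $UU^\top M$ is the restored approximation of [1]. Thus the theorem bounds both errors that appear in [1, Theorem 3.1]. Proofs are given in Section 4.

**Choice of dimensions.** Most of the error arises near one critical stage and near the last stage. For $\tau>0$, define a real number $j^*\in[0,L]$ and weights $x_j,y_j$ by

$$2^{-j^*}=\min\{1,\max\{d\mu/\tau,\,2^{-L}\}\},\qquad x_j=2^{-|j-j^*|},\qquad y_j=2^{j-L}.\tag{2}$$

**Lemma 3.2.** *There is an absolute integer $\kappa\ge4$ with the following property. Suppose that $\tau>0$ and*

$$m_{j+1}\ge\kappa\,\ell\,y_j^{-1}\max\{x_j,y_j\}^{1/2}\qquad(0\le j<L).\tag{3}$$

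*Then, with probability at least $0.95$, the orthogonal projector $\Pi$ onto $\operatorname{range}(M^\top X)$ satisfies $\|M-M\Pi\|_F^2\le(1+2^{-L})\tau$.*

The two-sweep version satisfies (3) for every possible $j^*$. The three-sweep version first estimates $j^*$, which makes the sizes of the stages summable.

### 3.2 A Lower Bound for Several Sweeps

**Theorem 3.3.** *There are absolute constants $b_0$ and $C$ with the following property. Let $m\ge2d$, $0<\epsilon<1$ and $p\ge1$. Suppose at least $b_0$ leaves hold at least $\min\{m,d/\epsilon\}$ columns each. Consider any randomized $p$-sweep protocol in which each leaf sends $w$ bits per sweep. Suppose that, on every input, the root outputs with probability at least $2/3$ a rank-$d$ orthogonal projector $P$ with $\|M-PM\|_F^2\le(1+\epsilon)\tau$. Then*

$$w\ge C^{-p}\big(md+\min\{m,d/\epsilon\}^2\big).$$

*The same bound holds for the memory of a $p$-pass algorithm that reads $n\ge b_0\lceil\min\{m,d/\epsilon\}\rceil$ columns and computes $P$ from its final state. Both statements hold for integer inputs with $O(\log m)$-bit entries.*

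When $m\le d/\epsilon$, summing exact Gram matrices costs $m^2$ numbers per message. Together with Theorem 3.1(b), this gives an upper bound of $O(md+\min\{m,d/\epsilon\}^2)$ numbers for every fixed $p\ge3$. This is the same expression as the lower bound in bits.

## 4 THEORETICAL ANALYSIS

We begin with two auxiliary lemmas. The first describes one correction step.

**Lemma 4.1.** *Let $Q$ have $r$ orthonormal columns, and put $P=QQ^\top$. Let $\Phi=Q\phi Q^\top+I-P$ with $0\preceq\phi\preceq2I$. Let $\Omega$ have $h\ge r$ rows and independent $N(0,1/h)$ entries. Put*

$$D=\Omega Q,\qquad \Phi'=(D^+)^\top\phi D^++I-DD^+,\qquad \Theta=\Omega^\top\Phi'\Omega-\Phi .$$

*Then $P\Theta P=0$ almost surely. If $A,B$ are fixed matrices with spectral norms $O(1)$ and squared Frobenius norms $O(k)$, then on the event $\|D^+\|^2\le2$,*

$$\mathbb E\big[\|A^\top\Theta B\|\mid D\big]\lesssim\sqrt{k/h}+(k+r)/h .$$

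**Proof of Lemma 4.1.** Write $\Omega=DQ^\top+\Omega_\perp$, where $\Omega_\perp=\Omega(I-P)$ is independent of $D$. Almost surely $D^+D=I$, so $D^\top\Phi'=\phi D^+$. Expanding gives

$$\Theta=Q\phi D^+\Omega_\perp+(Q\phi D^+\Omega_\perp)^\top+\Omega_\perp^\top(\Phi'-I)\Omega_\perp+\big(\Omega_\perp^\top\Omega_\perp-(I-P)\big).$$

Since $\Omega_\perp P=0$, we get $P\Theta P=0$.

For the estimate, replace both $A$ and $B$ by $[A\mid B]$, so that we may assume $A=B$. By (G1), the first two terms contribute $O(\sqrt{k/h})$. By (G2), the fourth contributes $O(\sqrt{k/h}+k/h)$.

The matrix $\Phi'-I$ is supported on $\operatorname{range}D$ and has norm at most 3. The third term therefore contributes at most $3\,\mathbb E[\|DD^+\Omega_\perp B\|^2\mid D]$. This is zero if $r=0$. Otherwise, (G2) with $r$ rows bounds it by a constant times

$$(r/h)\big(1+\sqrt{k/r}+k/r\big)\lesssim(r+k)/h.\qquad\square$$

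The second lemma controls a projector in terms of its excess error. Identity (4) below is a form of the excess-risk decomposition used by Reiß and Wahl [12].

**Lemma 4.2.** *Let $\Pi$ be a rank-$d$ orthogonal projector. Put $\Delta=\Pi-\Pi^*$ and $e=\|M-M\Pi\|_F^2-\tau$.*

*(a) If $\nu\ge\mu$, then $\|T_\nu\Delta T_\nu\|_*\le2e+10d\nu$.*

*(b) Let $0<\delta<\mu$, and let $J$ project onto the eigenvectors of $K$ with eigenvalue at least $\mu/2$. For every $F\in\mathbb R^{n\times n}$,*

$$|\langle T_\delta FT_\delta^{-1},\Delta\rangle|\le2d\,\|JFJ\|+7\|F\|\sqrt{de/\delta}.$$

**Proof of Lemma 4.2.** Work in the eigenbasis of $K$. The quantity $\sum_k\Delta_{ik}^2=(\Delta^2)_{ii}$ equals $1-\Pi_{ii}$ for $i\le d$ and $\Pi_{ii}$ for $i>d$. Since $\operatorname{tr}\Delta=0$,

$$e=-\langle K-\mu I,\Delta\rangle=\sum_{i,k}|\lambda_i-\mu|\,\Delta_{ik}^2.\tag{4}$$

Moreover, $\operatorname{rank}\Delta\le2d$ and $\|\Delta\|_F^2\le2d$.

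(a) The inequality $\lambda_i+\nu\le|\lambda_i-\mu|+2\nu$ gives $\|T_\nu\Delta\|_F^2\le e+4d\nu$. Split $T_\nu\Delta T_\nu$ into four blocks according to $\Pi^*$.

The leading diagonal block is negative semidefinite and the trailing one is positive semidefinite. Their nuclear norms sum to $\sum_i(\lambda_i+\nu)(\Delta^2)_{ii}=\|T_\nu\Delta\|_F^2$.

Each off-diagonal block has rank at most $d$. Its Frobenius norm is at most $\sqrt{2\nu}\,\|T_\nu\Delta\|_F$, because $\|(I-\Pi^*)T_\nu\|^2\le2\nu$. These two blocks contribute at most $2\sqrt{2d\nu}\,\|T_\nu\Delta\|_F\le2d\nu+\|T_\nu\Delta\|_F^2$. Adding the contributions proves (a).

(b) Put $\Delta_1=J\Delta J$ and $\Delta_2=\Delta-\Delta_1$. Their ranks are at most $2d$ and $4d$. We have $\|\Delta_1\|_F^2\le2d$. Every nonzero entry of $\Delta_2$ has an index $i$ with $\lambda_i<\mu/2$, so (4) gives $\|\Delta_2\|_F^2\le4e/\mu\le4e/\delta$. Also,

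$$\frac{\lambda_i+\delta}{\lambda_k+\delta}\le1+\frac{|\lambda_i-\mu|+|\lambda_k-\mu|}{\delta}.$$

Hence $\|T_\delta\Delta_aT_\delta^{-1}\|_F^2\le\|\Delta_a\|_F^2+2e/\delta$ for $a=1,2$. By the rank bounds,

$$\|T_\delta\Delta_1T_\delta^{-1}\|_*\le2d+2\sqrt{de/\delta},\qquad \|T_\delta\Delta_2T_\delta^{-1}\|_*\le5\sqrt{de/\delta}.$$

The inner product in (b) equals $\langle JFJ,T_\delta\Delta_1T_\delta^{-1}\rangle+\langle F,T_\delta\Delta_2T_\delta^{-1}\rangle$. Duality of the spectral and nuclear norms finishes the proof. $\square$

**Proof of Lemma 3.2.** Hidden constants in this proof do not depend on $\kappa$. Put

$$a_j=2^jd,\qquad \delta_j=\tau/a_j,\qquad \rho=\tau/\ell,\qquad \nu=2^{-j^*}\tau/d,\qquad \omega_j=\max\{x_j,y_j\}^{1/2}.$$

Then $y_j=\rho/\delta_j$, and (3) gives

$$\frac{\ell}{m_{j+1}}\le\frac{\sqrt{y_j}}{\kappa},\qquad \frac{a_j}{m_{j+1}}\le\frac{y_j^2}{\kappa\omega_j}.\tag{5}$$

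The basis $Q_j$ has at most $4a_j\le m_{j+1}$ columns. So, almost surely, each $D_j$ has full column rank and each $\Phi_j$ is positive definite. By construction, $\Phi_j-I$ is supported on $\operatorname{range}Q_j$. The matrices $M_j,H_j,Q_j,\Phi_j$ depend only on $\Omega_1,\dots,\Omega_j$.

*Step 1: coarse control.* Let $\theta_j=y_j^{1/8}/50$, so that $\sum_{j<L}\theta_j\le1/4$. Call stage $j$ *regular* if

1. $\|T_\rho^{-1}(M_{j+1}^\top M_{j+1}-M_j^\top M_j)T_\rho^{-1}\|\le\theta_j$;
2. $\|D_j^\top D_j-I\|\le\theta_j$;
3. $\|M_{j+1}(I-\Pi^*)\|_F^2\le(1+\theta_j)\|M_j(I-\Pi^*)\|_F^2$.

Let $\mathcal E_j$ be the event that all stages before $j$ are regular. On $\mathcal E_j$, summing or multiplying these inequalities gives, for every $t\ge\rho$,

$$\tfrac12T_t^2\preceq M_j^\top M_j+tI\preceq2T_t^2,\qquad \|\Phi_j\|\le2,\qquad \tau(M_j)\le\|M_j(I-\Pi^*)\|_F^2\le2\tau.\tag{6}$$

Splitting along $\Pi^*$, we obtain for $\rho\le t\le\tau/d$

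$$\|M_jT_t^{-1}\|^2\le2,\qquad \|M_jT_t^{-1}\|_F^2\le2d+2\tau/t\le4\tau/t.\tag{7}$$

Condition on any values of $\Omega_1,\dots,\Omega_j$ in $\mathcal E_j$. By (G2) and (7), the norms in conditions 1 and 2 have expectation $O(\sqrt{\ell/m_{j+1}})$. The relative change in condition 3 has mean zero and variance at most $2/m_{j+1}$. By (5) and Markov's inequality, stage $j$ fails to be regular with probability $O(\kappa^{-1/2}y_j^{1/8})$. Summing over $j$ gives

$$\Pr(\mathcal E_L)\ge1-O(\kappa^{-1/2}).\tag{8}$$

*Step 2: the error of one stage.* Put $K_j=M_j^\top\Phi_jM_j$, so that $K_0=K$. Then

$$K_{j+1}-K_j=M_j^\top\Theta_jM_j,\qquad \Theta_j=\Omega_{j+1}^\top\Phi_{j+1}\Omega_{j+1}-\Phi_j.$$

Let $\mathcal E_j'$ be the intersection of $\mathcal E_j$ with condition 2 at stage $j$. This event is determined by $\Omega_1,\dots,\Omega_j$ and $D_j$. In this step we condition on these variables and assume $\mathcal E'_j$, so Lemma 4.1 applies.

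We construct a random variable $z_j\ge0$ such that, simultaneously for all pairs $(\Delta,e)$ in Lemma 4.2,

$$|\langle K_{j+1}-K_j,\Delta\rangle|\le z_j(e+d\rho),\qquad \mathbb Ez_j\lesssim\kappa^{-1/2}\big(x_j^{1/4}+y_j^{1/4}\big).\tag{9}$$

*Case $\delta_j\ge\mu$.* Here $\nu=\max\{\mu,\rho\}=x_j\delta_j$. Let $B=M_jT_\nu^{-1}$. By Lemma 4.2(a), the first inequality in (9) holds with

$$z_j=10(\nu/\rho)\|B^\top\Theta_jB\|=10(x_j/y_j)\|B^\top\Theta_jB\|.$$

By (7), Lemma 4.1 applies with $k=\tau/\nu=a_j/x_j$. Since $a_j\le k\le\ell\le m_{j+1}$, that lemma and (5) give

$$\mathbb Ez_j\lesssim\frac{x_j}{y_j}\sqrt{\frac{a_j}{x_jm_{j+1}}}\le\sqrt{\frac{x_j}{\kappa\omega_j}}\le\kappa^{-1/2}x_j^{1/4}.$$

*Case $\delta_j<\mu$.* Write $\delta=\delta_j$, $P=Q_jQ_j^\top$, $N=(I-P)M_j$ and $R=M_jM_j^\top-H_j$. By (1) and (6), $\|R\|\le2\delta$ and $\operatorname{tr}R\le4\tau$. Since $(I-P)H_j=0$,

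$$NN^\top=(I-P)R(I-P),\qquad NM_j^\top=(I-P)R.$$

Together with $T_\delta^2\preceq2(M_j^\top M_j+\delta I)$, this yields $NT_\delta^2N^\top\preceq2(I-P)(R^2+\delta R)(I-P)$. Therefore

$$\|NT_\delta\|^2\le12\delta^2,\qquad \|NT_\delta\|_F^2\le24\delta\tau.\tag{10}$$

Define

$$A=(M_j-N/2)T_\delta^{-1},\qquad B=NT_\delta/\delta,\qquad F=A^\top\Theta_jB.$$

Note that $M_j-N/2=\frac12(I+P)M_j$. By (7) and (10), both $A$ and $B$ have spectral norm $O(1)$ and squared Frobenius norm $O(a_j)$. The identity $P\Theta_jP=0$ gives

$$K_{j+1}-K_j=\delta\,T_\delta FT_\delta^{-1}+\delta\,(T_\delta FT_\delta^{-1})^\top .$$

Apply Lemma 4.2(b), together with $\delta=\rho/y_j$ and $2\sqrt{d\rho e}\le e+d\rho$. The first inequality in (9) follows with

$$z_j=4\|JFJ\|/y_j+7\|F\|/\sqrt{y_j}.$$

In this case $\nu=\min\{\mu,\tau/d\}=\delta/x_j$. Hence $\operatorname{rank}J\le d+2\tau/\mu\le3a_jx_j$, and $AJ$ and $BJ$ have squared Frobenius norm $O(a_jx_j)$. Apply Lemma 4.1 to the pairs $(A,B)$ and $(AJ,BJ)$. With (5), we get

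$$\mathbb E\|F\|\lesssim\frac{y_j}{\sqrt{\kappa\omega_j}},\qquad \mathbb E\|JFJ\|\lesssim\frac{y_j\sqrt{x_j}}{\sqrt{\kappa\omega_j}}+\frac{y_j^2}{\kappa\omega_j}.$$

Since $\omega_j\ge\sqrt{x_j}$ and $\omega_j\ge\sqrt{y_j}$, the second inequality in (9) follows.

*Step 3: summation.* Set $z_j=0$ outside $\mathcal E_j'$. The sums $\sum_jx_j^{1/4}$ and $\sum_jy_j^{1/4}$ are bounded by absolute constants. Thus $\mathbb E\sum_jz_j\lesssim\kappa^{-1/2}$. By (8) and Markov's inequality, a large enough $\kappa$ ensures that, with probability at least $0.95$, $\mathcal E_L$ holds and $\sum_jz_j\le1/2$.

Since $\tau>0$ and all $m_j>d$, the matrix $\Phi_L^{1/2}M_L$ has rank greater than $d$ almost surely. The columns of $M^\top X=(\Phi_L^{1/2}M_L)^\top U'$ therefore span a leading $d$-dimensional eigenspace of $K_L$. For the corresponding projector $\Pi$ we have $\langle K_L,\Delta\rangle\ge0$. Hence

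$$e=-\langle K,\Delta\rangle\le\langle K_L-K,\Delta\rangle\le\tfrac12(e+d\rho).$$

So $e\le d\rho=2^{-L}\tau$. $\square$

**Proof of Theorem 3.1.** The messages of Algorithm 1 contain

$$O\Big(md+\sum_{j=1}^{L-1}2^jd\,m_j+m_L^2\Big)\tag{11}$$

numbers. For (a), take $m_{j+1}=\kappa\ell/y_j$. This satisfies (3), and (11) is $O(md+L\ell^2)$.

For (b), add a preliminary sweep. It computes $\|M\|_F^2$, the rank-$2d$ FD output $H_0$, and $\Omega MM^\top\Omega^\top$. Here $\Omega$ is an independent Gaussian matrix as in (G2), whose number of rows is a sufficiently large constant times $\ell$. This sweep needs $O(md+\ell^2)$ numbers per message. Put

$$\hat\tau=\|M\|_F^2-\sum_{i\le d}\lambda_i(H_0),\qquad \hat\mu=\lambda_{d+1}(\Omega MM^\top\Omega^\top).$$

By (1) and Weyl's inequality, $\tau\le\hat\tau\le2\tau$. If $\hat\tau=0$, set $\hat\jmath=0$. Otherwise define $\hat\jmath$ by (2), with $\hat\mu,\hat\tau$ in place of $\mu,\tau$.

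Suppose $\tau>0$. We have $\|MT_\rho^{-1}\|\le1$ and $\|MT_\rho^{-1}\|_F^2\le2\ell$. By (G2), with probability at least $0.99$,

$$\tfrac12T_\rho^2\preceq M^\top\Omega^\top\Omega M+\rho I\preceq2T_\rho^2.$$

Then $\hat\mu+\rho$ is within a factor 2 of $\mu+\rho$, which implies $|\hat\jmath-j^*|\le3$. The root broadcasts $\hat\jmath$, and the nodes use

$$m_{j+1}=\Big\lceil3\kappa\ell\,y_j^{-1}\max\{2^{-|j-\hat\jmath|},y_j\}^{1/2}\Big\rceil .$$

These dimensions satisfy (3) whenever $|\hat\jmath-j^*|\le3$. For every value of $\hat\jmath$, summing two geometric series shows that (11) is $O(md+\ell^2)$.

Thus, if $\tau>0$, both versions give $\|M-M\Pi\|_F^2\le(1+\epsilon)\tau$ with probability at least $9/10$. If $\tau=0$, then $\operatorname{rank}M\le d$. Almost surely $\Phi_L^{1/2}M_L$ then has the same row space as $M$, so $M\Pi=M$.

Finally, $U\Sigma^2U^\top=Y(X^\top Y)^+Y^\top=M\Pi M^\top$. Two matrices of the same size with equal left Gram matrices differ by an orthogonal right factor. Hence $[U\Sigma\mid0]=M\Pi W$ for some orthogonal $W$, and $\Psi=-(M-M\Pi)W$. The columns of $M\Pi$ lie in $\operatorname{range}U$, so $\|M-UU^\top M\|_F\le\|\Psi\|_F$. $\square$

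We turn to the lower bound. It uses a spiked Gaussian model and a recursion on truncated likelihood ratios, in the spirit of the query lower bounds in [17]. Messages here are arbitrary functions of the data, so we need an estimate for arbitrary sets of inputs.

Fix an integer $s$ and put $\beta=1/(32\sqrt s)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{s\times d}$. For $Z\in\mathbb R^{s\times d}$, let $\mathbb P_Z$ be the law of $Y=\beta ZZ^\top+\Gamma$, where $\Gamma\in\mathbb R^{s\times s}$ has independent standard normal entries. Let $\mathcal C=\{Y:\|Y\|\le4\sqrt s\}$.

**Lemma 4.3.** *Let $\mathcal A\subseteq\mathcal C$ be measurable with $a=\mathbb P_0(\mathcal A)>0$, and put $f(Z)=\mathbb P_Z(\mathcal A)/a$. For every $r\ge2$,*

$$\int f^2\,d\gamma\le a^{-2/r}\exp(rd^2/2).$$

**Proof of Lemma 4.3.** The density of $\mathbb P_Z$ relative to $\mathbb P_0$ is

$$\Lambda_Z(Y)=\exp\big(\beta\langle Y,ZZ^\top\rangle-\beta^2\|ZZ^\top\|_F^2/2\big).$$

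Define $F(Y,Y')=\log\int\Lambda_Z(Y)\Lambda_Z(Y')\,d\gamma(Z)$. This is an everywhere finite log-Laplace transform, so it is smooth and convex. Its gradient in either argument is $\beta$ times the mean of $ZZ^\top$ under the density proportional to $e^{-V}$, where

$$V(Z)=\tfrac12\|Z\|_F^2-\beta\langle Y+Y',ZZ^\top\rangle+\beta^2\|ZZ^\top\|_F^2 .$$

The last term is convex, since it is a multiple of the fourth power of the Schatten 4-norm. For $Y,Y'\in\mathcal C$ we therefore have

$$\nabla^2V\succeq(1-2\beta\|Y+Y'\|)I\succeq I/2.$$

Since $V$ is even, the density has mean zero. By (G4), the mean of $ZZ^\top$ is at most $2dI_s$. Hence $\|\nabla F\|\le\sqrt2\,\beta\cdot2d\sqrt s\le d$ on $\mathcal C\times\mathcal C$.

Let $\tilde F$ be the supremum of the tangent planes of $F$ at points of $\mathcal C\times\mathcal C$. It is $d$-Lipschitz, agrees with $F$ on that set, and is at most $F$ everywhere. Under $\mathbb P_0\otimes\mathbb P_0$, Jensen's inequality gives $\mathbb E\tilde F\le\log\mathbb Ee^F=0$. By Fubini's theorem, Hölder's inequality and (G3),

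$$\int f^2d\gamma=a^{-2}\,\mathbb E\big[e^{\tilde F}\mathbf 1_{\mathcal A\times\mathcal A}\big]\le a^{-2/r}\big(\mathbb Ee^{r\tilde F}\big)^{1/r}\le a^{-2/r}\exp(rd^2/2).\qquad\square$$

**Proof of Theorem 3.3.** Place data in $b_0$ of the wide leaves and zeros elsewhere. Treat these leaves as players who write their messages on a public board in a fixed order. Given the random coins, the board determines all other messages and the output. It holds $pb_0$ messages, with $N=pb_0w$ bits in total. A streaming algorithm gives such a protocol too: each player writes the memory state after its block.

*Step 1: the term $md$.* Give one player the block $\binom{I_d}{A}$, with $A$ uniform in $\{0,1,2,3\}^{(m-d)\times d}$, and give the others zeros. Then $\tau=0$, so a correct output determines $A$. For fixed coins there are at most $2^N$ outputs. Thus $2^N\ge\frac23\,4^{(m-d)d}$, and

$$N\ge md/2.\tag{12}$$

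Let $s=\lfloor c_0\min\{m,d/\epsilon\}\rfloor$, where $c_0$ is a small absolute constant. Let $C_2$ be a large absolute constant, chosen last. If $s<C_2^pd$, then $\min\{m,d/\epsilon\}^2\le2C_2^pmd/c_0$, and (12) proves the theorem. From now on assume $s\ge C_2^pd$.

*Step 2: the hard distribution.* Draw $Z\sim\gamma$. Player $k$ receives $Y_k=\beta ZZ^\top+\Gamma_k$, with independent standard Gaussian matrices $\Gamma_k$. If $Y_k\notin\mathcal C$, its block is zero. Otherwise its block is

$$\big(4\sqrt s\,I+(Y_k+Y_k^\top)/2\big)^{1/2},$$

rounded entrywise to multiples of $s^{-2}$ and padded with zeros. For large $s$, rounding changes the block's Gram matrix by at most 1 in norm. The problem is invariant under scaling, and multiplying by $s^2$ gives integers with $O(\log m)$ bits. By averaging, fix the coins so that the protocol succeeds with probability at least $2/3$ on this distribution.

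For $s$ large in terms of $b_0$, (G1) and (G3) show that the following hold together with probability at least $0.99$:

$$\max_k\|\Gamma_k\|\le3\sqrt s,\qquad \Big\|\sum_k\Gamma_k\Big\|\le3\sqrt{b_0s},\qquad \|Z\|\le3\sqrt s,\qquad \|Z\|_F^2\ge\tfrac34sd.\tag{13}$$

On this event every $Y_k$ lies in $\mathcal C$. The nonzero $s\times s$ block of $MM^\top$ is then

$$G=4b_0\sqrt s\,I+b_0\beta ZZ^\top+\Xi,\qquad \|\Xi\|\le3\sqrt{b_0s}+b_0,$$

and $\tau\le\operatorname{tr}G\le9b_0s^{3/2}$.

Let $P'$ be the corresponding block of the output, so that $0\preceq P'\preceq I$ and $\operatorname{tr}P'\le d$. Let $P_Z$ project onto $\operatorname{range}Z$. A correct output satisfies $\langle P',G\rangle\ge\langle P_Z,G\rangle-\epsilon\tau$. Using $\epsilon s\le c_0d$, we obtain

$$\langle P',ZZ^\top\rangle\ge\|Z\|_F^2-\frac{2d\|\Xi\|+\epsilon\tau}{b_0\beta}\ge sd\Big(\frac34-\frac{192}{\sqrt{b_0}}-\frac{64}{\sqrt s}-288c_0\Big)\ge\frac{sd}2,\tag{14}$$

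provided $b_0$ and $C_2$ are large and $c_0$ is small.

For any fixed $P'$ of this kind,

$$\int\exp\big(\langle P',ZZ^\top\rangle/4\big)\,d\gamma=\det(I-P'/2)^{-d/2}\le\exp(d^2/2).$$

Since $s\ge8d$, Markov's inequality gives

$$\gamma\{Z:\langle P',ZZ^\top\rangle\ge sd/2\}\le\exp(-sd/16).\tag{15}$$

*Step 3: growth of the likelihood ratios.* The inputs in $\mathcal C^{b_0}$ that produce a given board prefix $\pi$ form a product set $\prod_k\mathcal A_k^\pi$. Put

$$p_0(\pi)=\prod_k\mathbb P_0(\mathcal A_k^\pi),\qquad f_k^\pi(Z)=\frac{\mathbb P_Z(\mathcal A_k^\pi)}{\mathbb P_0(\mathcal A_k^\pi)}.$$

Product sets with $p_0(\pi)=0$ have probability zero under every $Z$ and are ignored. For each prefix length, $\sum_\pi p_0(\pi)\le1$. On the event that all $Y_k\in\mathcal C$, the joint law of $Z$ and the prefix is

$$p_0(\pi)\prod_kf_k^\pi(Z)\,\gamma(dZ).\tag{16}$$

Set $r=2+\sqrt N/d$ and $h=d^2+3d\sqrt N\ge1$. There are at most $2^N$ prefixes of any one length, and $\mathbb P_0(\mathcal A_k^\pi)\ge p_0(\pi)$. Lemma 4.3 and Hölder's inequality give, for each $k$,

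$$\sum_\pi p_0(\pi)\int(f_k^\pi)^2d\gamma\le e^{rd^2/2}\sum_\pi p_0(\pi)^{1-2/r}\le\exp\big(rd^2/2+2N/r\big)\le e^h.\tag{17}$$

Let $\eta_t=(b_0+6)^th$. Say that a *violation* occurs at time $t$ if some $f_k^\pi(Z)$ exceeds $e^{\eta_t}$ after $t$ messages. None occurs at time 0, because $\mathbb P_0(\mathcal C)\ge1/2$.

A message changes only the set of the player who writes it. At a first violation at time $t$, that player's ratio $f$ exceeds $e^{\eta_t}$, so $f\le e^{-\eta_t}f^2$. The other ratios are at most $e^{\eta_{t-1}}$. By (16) and (17), the probability that all $Y_k\in\mathcal C$ and the first violation occurs at time $t$ is at most

$$\exp\big((b_0-1)\eta_{t-1}-\eta_t+h\big)\le\exp(-6\eta_{t-1})\le e^{-6t}.$$

These probabilities sum to less than $0.01$.

*Step 4: conclusion.* If no violation occurs, the product of ratios in (16) for the complete board is at most $\exp(b_0\eta_{pb_0})$. Combining (13)–(16) gives

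$$\tfrac23\le0.02+\exp\big(b_0\eta_{pb_0}-sd/16\big).$$

Hence $d^2+3d\sqrt N=h\ge C_1^{-p}sd$ for an absolute constant $C_1$. Choose $C_2\ge2C_1$. Then $d^2\le C_1^{-p}sd/2$, and so $N\ge C_1^{-2p}s^2/36$. Combine this with (12), $s\ge c_0\min\{m,d/\epsilon\}/2$ and $N=pb_0w$. The theorem follows for a sufficiently large $C$. $\square$

## 5 OTHER RELATED WORK

**Hierarchical factorization.** The exponential bound in [1] adapts the analysis of Iwen and Ong [2]. Himpe, Leibner and Rave [3] bound the squared error on an arbitrary tree by the sum of the squared local truncation tolerances. Both methods use one sweep.

**Sketching.** Projection-cost preserving sketches [8] approximate the cost of every rank-$d$ projector. Recent work gives compact streaming encodings for them [20]. Our estimate (9) allows an error proportional to a projector's excess cost. This weaker requirement is what lets the cascade descend to $O(d/\epsilon)$ rows.

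**Lower bounds.** Query lower bounds for PCA and low-rank approximation [17, 21] restrict the algorithm to matrix-vector products, whereas Theorem 3.3 allows arbitrary messages. Factoring the likelihood of a transcript over the players is standard in distributed estimation [18]. Dudeja and Hsu [19] use communication arguments to obtain memory bounds for tensor PCA and related problems.

## 6 CONCLUSION

With a second sweep, the depth-dependent ratio of Tree-SVD can be replaced by $1+\epsilon$ at an additive message cost nearly quadratic in $d/\epsilon$. A third sweep makes this cost quadratic. Under the hypotheses of Theorem 3.3, a quadratic number of bits is necessary for any constant number of sweeps whenever $m\ge d/\epsilon$.

We do not know whether two sweeps require the factor $\log(1/\epsilon)$. Our results concern accuracy and message size for a static matrix. They do not improve the running time or the lazy-update guarantee of [1].
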